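\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent\textbf{Proof. }}{\hfill$\blacksquare$\bigskip}

\begin{document}

\title{On auctions, purchase limits and stable cooperation among firms sharing a common-pool resource}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Firms with a common linear technology own $q$ private resources and must buy a capped common-pool resource. When the cap binds, the core can be empty. We study the case in which the resource is sold by a Vickrey auction. For all technologies, endowments and caps, the efficient profit can be divided so that no coalition winning at most $1/q$ of the cap gains by bidding against the coalition of the remaining firms. If every coalition other than the grand coalition is limited to a fraction $\alpha<1/q$ of the cap, and individual firms are small enough, then the pessimistic core is nonempty. The grand coalition need not be exempted if the cap binds and $1/\alpha$ is an integer. For $q\geq 2$, the fraction $1/q$ cannot be raised by any mechanism that pays no subsidies and sells at the posted price when there is no excess demand. For fractions below $1/(q+1)$, the stable divisions of the grand coalition's profit can be computed in polynomial time.
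\end{abstract}

\section{Introduction}

This paper deals with firms that share a linear technology and need, besides their own resources, a common-pool resource whose supply is capped, such as emission permits or water. We ask how the manager of this resource should sell it if the firms are to reach a stable agreement on pooling what they own.

Without a cap there is no difficulty. Owen (1975) showed that paying each firm the dual value of its resources gives an element of the core. Guti\'{e}rrez et al.\ (2016, 2019) added the cap. They obtained linear production situations with a common-pool resource ($LPP$ situations), which lead to games in partition function form, as does the fishery model of Funaki and Yamato (1999). They proved that stable allocations exist if the cap covers the demand of the grand coalition. Their pessimistic game also has a nonempty core if the individual demands already exhaust the cap. Between these cases they found an example with an empty core. They left open the study of a scarce resource under a known selling procedure, and suggested non-cooperative requests, bankruptcy rules and auctions. The first two are treated in Guti\'{e}rrez et al.\ (2017, 2018). The auction problem is posed again in the 2017 paper, and we know of no published analysis of it.

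Cooperation among bidders has been studied by Graham et al.\ (1990), Bachrach (2010), Biran and Forges (2011) and Chatterjee et al.\ (2017). In those models a ring coordinates bids and reallocates what it wins. In an $LPP$ situation, a coalition that leaves also takes inputs away from its rivals. By holding too much of one input it can depress their demand and then buy the common-pool resource unopposed. An auction by itself cannot prevent this.

We show that under a Vickrey auction only large buyers can profit in this way, and we find how large they must be. Let $q$ be the number of private resources.

\begin{itemize}
\item In every $LPP$ situation there are prices for the private resources that distribute exactly the efficient profit and have the following property. No coalition that would win at most $1/q$ of the cap gains by leaving, when the other firms stay together (Theorem \ref{th:prices} and Corollary \ref{cor:small}). Staying together is their best reply.

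\item Suppose that every coalition except the grand coalition is limited to a fraction $\alpha<1/q$ of the cap. If individual firms are small enough, the pessimistic core is nonempty: no coalition of any size can block. If the cap binds and $1/\alpha$ is an integer, the exception can be dropped. The firms then form $1/\alpha$ consortia, which for generic data earn the full efficient profit (Theorem \ref{th:limit}).

\item For $q\geq 2$, both results fail for every fraction above $1/q$. They fail for any mechanism that pays no subsidies and sells at the posted price in the absence of excess demand (Theorem \ref{th:sharp}).

\item For fractions below $1/(q+1)$, stable prices can be computed in polynomial time (Theorem \ref{th:algorithm}).
\end{itemize}

Thus a manager who knows only the number of inputs can restore the core of an industry of small firms. No money is injected, in contrast with the cost of stability of Bachrach et al.\ (2009). The instrument is a familiar one. Purchase limits are used in auctions of emission allowances, and Ezra et al.\ (2024) use Vickrey auctions with such limits to raise the surplus of non-cooperating bidders. The constant $1/q$ comes from Helly's theorem. It is related to the Minkowski--Radon bound on the asymmetry of convex sets and, in spirit, to the dimension-dependent majority threshold of Greenberg (1979).

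Section 2 recalls the core of a game in partition function form. Section 3 defines the auction game and proves the result on small buyers. Section 4 studies purchase limits, computation and several common-pool resources. Section 5 contains final comments.

\section{Preliminaries}

Let $N$ be a finite set of players, and write $x(S)=\sum_{i\in S}x_i$. A game in partition function form (Thrall and Lucas, 1963) assigns a worth $V(S|P)$ to every partition $P$ of $N$ and every $S\in P$. All worths in this paper are nonnegative. A vector $x$ is feasible under $P$ if $x(S)\leq V(S|P)$ for all $S\in P$, and it is feasible if this holds for some $P$. Put
\[
v^{-}(S)=\min\{V(S|P):S\in P\}.
\]
As in Funaki and Yamato (1999) and Guti\'{e}rrez et al.\ (2016), a feasible $x'$ dominates $x$ if some $S$ satisfies $x'(S)\leq v^{-}(S)$ and $x_i'>x_i$ for all $i\in S$. The (pessimistic) core $C(V)$ is the set of undominated feasible vectors. If $x(S)<v^{-}(S)$, a dominating vector is obtained by sharing the difference within $S$ and giving zero to the other players. Hence
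\begin{equation}
C(V)=\{x\text{ feasible}:x(S)\geq v^{-}(S)\text{ for all }S\}. \label{eq:core}
\end{equation}

We use Helly's theorem in the following form (see Danzer et al., 1963). A family of compact convex subsets of an affine space of dimension $q-1$ has a common point if every $q$ of its members, not necessarily distinct, have one. Inequalities and absolute values of vectors are understood coordinatewise.

\section{Linear production situations with an auctioned common-pool resource}

An $LPP$ situation $(A,B,p,r,c)$ consists of the following data.

\begin{itemize}
\item Firm $i\in N$ owns $b^i\in\mathbb{R}_+^q$. We write $b^S=\sum_{i\in S}b^i$ and $b=b^N$, and all coordinates of $b$ are positive.

\item The manager has $r>0$ units of the common-pool resource, with posted price $c$.

\item One unit of product $j\in\{1,\dots,g\}$ requires the private inputs $A_j\in\mathbb{R}_+^q\setminus\{0\}$ and $a_j>0$ units of the common-pool resource. Its margin is $e_j=p_j-ca_j>0$.
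\end{itemize}

The profit available from private resources $s$ and at most $z$ units of the common-pool resource, bought at price $c$, is
\[
F(s,z)=\max\Big\{e\cdot\xi:\ \sum_j\xi_jA_j\leq s,\ a\cdot\xi\leq z,\ \xi\geq 0\Big\}.
\]
Let $D$ be the finite set of vertices of the dual polyhedron $\{(y,\mu)\geq 0:y\cdot A_j+\mu a_j\geq e_j\text{ for all }j\}$. By duality,
\begin{equation}
F(s,z)=\min\{y\cdot s+\mu z:(y,\mu)\in D\}. \label{eq:dual}
\end{equation}
Thus $F$ is nondecreasing, concave, positively homogeneous and superadditive. Moreover, $F(0,z)=0$. A pair attaining the minimum in (\ref{eq:dual}) is called optimal at $(s,z)$. The efficient profit and the duality gap of a pair are
\[
\Pi=F(b,r),\qquad \gamma(y,\mu)=y\cdot b+\mu r-\Pi\geq 0.
\]

The demand $d_S$ is the least maximizer of $F(b^S,\cdot)$, and $d(P)=\sum_{S\in P}d_S$. On $[0,d_S]$ the function $F(b^S,\cdot)$ is strictly increasing, so every available unit is used. The cap binds if $d_N>r$. The pessimistic game of Guti\'{e}rrez et al.\ (2016) is $v^{pes}(S)=F(b^S,R^{pes}(S))$, where
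\[
R^{pes}(S)=\min\Big\{d_S,\ \min_{P\ni S}\big(r-d(P)+d_S\big)_+\Big\}.
\]
They also assume that all demands are positive and that some private resource enters every product. We need neither assumption.

Now let the manager run a Vickrey (1961) auction with reserve price $c$, in which no coalition may buy more than $\alpha r$, where $0<\alpha\leq 1$. For a family $Q$ of disjoint coalitions and $R\geq 0$, let
\[
W(Q,R)=\max\Big\{\sum_{T\in Q}F(b^T,z_T):\ \sum_{T\in Q}z_T\leq R,\ 0\leq z_T\leq\alpha r\Big\}.
\]
When $P$ forms, the manager chooses amounts $z_S(P)\leq d_S$ that attain $W(P,r)$. Coalition $S$ pays $cz_S(P)$ plus a premium equal to the loss it causes the other bidders,
\[
W(P\setminus\{S\},r)-W(P\setminus\{S\},r-z_S(P)).
\]
Truthful bidding is a dominant strategy for each coalition, so the manager needs to know neither the technology nor the endowments.

\begin{definition}
The auction game with limit $\alpha$ is given by
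\[
V^{\alpha}(S|P)=W(P,r)-W(P\setminus\{S\},r),
\]
which equals $F(b^S,z_S(P))$ minus the premium. The game $\widehat V^{\alpha}$ is obtained by waiving the limit when all firms buy together: $\widehat V^{\alpha}(N|\{N\})=\Pi$, and $\widehat V^{\alpha}=V^{\alpha}$ otherwise.
\end{definition}

The auction without a limit is $V^1=\widehat V^1$. Our existence results rest on the next lemma. In it, $s$ stands for the resources of a deviating coalition, $v$ for its payoff, and $(y,\mu)$ for the dual prices of the firms left behind.

\begin{lemma}\label{le:helly}
Let $\ell\geq 0$ and $M\geq F(b,q\ell)$. There is $w\in\mathbb{R}_+^q$ with $w\cdot b=M$ such that $w\cdot s\geq v$ for every $(s,v)\in\mathbb{R}_+^q\times\mathbb{R}$ that satisfies
\begin{align}
v&\leq F(s,z)-\mu z, \label{eq:c1}\\
v+y\cdot(b-s)+(q-1)\mu\ell&\leq M \label{eq:c2}
\end{align}
for some $z\in[0,\ell]$ and some $(y,\mu)\in D$.
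\end{lemma}

\begin{proof}
The set $\Omega=\{w\geq 0:w\cdot b=M\}$ is compact and convex, and it lies in an affine space of dimension $q-1$. By Helly's theorem it suffices to consider $q$ pairs $(s^k,v_k)$, with associated $z_k$ and $(y^k,\mu_k)$.

Suppose that no $w\in\Omega$ satisfies their $q$ inequalities. By the minimax theorem there are $\theta_k\geq 0$ with
\[
\sum_k\theta_kv_k>\max_{w\in\Omega}\ w\cdot\sum_k\theta_ks^k=M\max_t\frac{\sum_k\theta_ks^k_t}{b_t}.
\]
Dividing $\theta$ by a number slightly larger than the last maximum, we obtain $\lambda_k\geq 0$ with
\[
\sum_k\lambda_ks^k\leq b\qquad\text{and}\qquad\sum_k\lambda_kv_k>M.
\]
We distinguish two cases.

a) All $\lambda_k$ are below $1$. Then $\sum_k\lambda_kz_k\leq q\ell$, and (\ref{eq:c1}) gives
\[
\sum_k\lambda_kv_k\leq\sum_k\lambda_kF(s^k,z_k)\leq F(b,q\ell)\leq M,
\]
a contradiction.

b) Some $\lambda_k$ is at least $1$. Among the indices with this property choose one with the smallest $\mu_k$, and call it $1$. By (\ref{eq:dual}) and (\ref{eq:c1}),
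\[
v_k\leq y^1\cdot s^k+(\mu_1-\mu_k)z_k\qquad\text{for all }k.
\]
Add these inequalities with the nonnegative weights $\lambda_1-1,\lambda_2,\dots,\lambda_q$. This gives
\[
\sum_k\lambda_kv_k-v_1\leq y^1\cdot(b-s^1)+\sum_{k\geq 2}\lambda_k(\mu_1-\mu_k)z_k.
\]
A term of the last sum is nonpositive if $\lambda_k\geq 1$, and it is at most $\mu_1\ell$ if $\lambda_k<1$. The sum is therefore at most $(q-1)\mu_1\ell$. Now (\ref{eq:c2}) for the first pair yields $\sum_k\lambda_kv_k\leq M$, again a contradiction.
\end{proof}

If $S$ takes $z$ units and fully compensates the coalition of the remaining firms, it is left with
\[
U(S,z)=F(b^S,z)-\big[F(b^{N\setminus S},r)-F(b^{N\setminus S},r-z)\big].
\]

\begin{theorem}\label{th:prices}
For every $LPP$ situation there is $w\in\mathbb{R}_+^q$, depending on the endowments only through $b$, such that $w\cdot b=\Pi$ and
\[
w\cdot b^S\geq U(S,z)\qquad\text{for all }S\subseteq N\text{ and }0\leq z\leq r/q.
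\]
\end{theorem}

\begin{proof}
Apply Lemma \ref{le:helly} with $\ell=r/q$ and $M=\Pi$. Let $s=b^S$ and $v=U(S,z)$, and let $(y,\mu)$ be optimal at $(b-s,r)$. By (\ref{eq:dual}), $F(b-s,r-z)\leq F(b-s,r)-\mu z$, which gives (\ref{eq:c1}). By superadditivity,
\begin{equation}
v+y\cdot(b-s)+\mu r=F(s,z)+F(b-s,r-z)\leq\Pi, \label{eq:merged}
\end{equation}
which gives (\ref{eq:c2}).
\end{proof}

\begin{corollary}\label{cor:small}
In every $LPP$ situation, the allocation $x_i=w\cdot b^i$ satisfies $x(N)=\Pi$ and, for each coalition $S\neq N$:
\begin{enumerate}
\item $x(S)\geq V^1(S|\{S,N\setminus S\})$ if $S$ wins at most $r/q$ in the auction against $N\setminus S$;
\item $x(S)\geq v^{pes}(S)$ if $R^{pes}(S)\leq r/q$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $S$ wins $z$, its worth in the auction is $U(S,z)$. For the second statement let $z=R^{pes}(S)$. If $z=0$, then $v^{pes}(S)=0$. Otherwise $r-z\geq d_{N\setminus S}$, so $U(S,z)=v^{pes}(S)$.
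\end{proof}

\begin{remark}\rm
The first statement involves no pessimism. Staying together maximizes the total payoff of the outsiders, so it is the rational expectation in the sense of Hafalir (2007). Indeed, let $S\in P$, and take amounts $z_T$ that attain $W(P,r)$ and add up to $r$. If $T\neq S$ were absent, its amount could be given to $S$. Hence
\[
V^1(T|P)\leq F(b^T,z_T)-\big[F(b^S,z_S+z_T)-F(b^S,z_S)\big].
\]
By concavity the brackets add up to at least $F(b^S,r)-F(b^S,z_S)$. The outsiders therefore receive at most $W(P,r)-F(b^S,r)$ in total. By superadditivity this is at most $V^1(N\setminus S|\{S,N\setminus S\})$.
\end{remark}

The next example shows the geometry behind these prices.

\begin{example}\rm
Suppose that $F(s,z)=\min\{z,\min_{y\in Y}y\cdot s\}$, where $Y$ is a polytope contained in $\{y\geq 0:y\cdot b=1\}$, and let $r<1$. Then $Y$ consists of Owen's prices for the problem without a cap. By the Minkowski--Radon theorem (see Gr\"{u}nbaum, 1963), the centroid $\bar y$ of $Y$ lies in $\frac1qy+(1-\frac1q)Y$ for every $y\in Y$.

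Let $v=U(S,z)>0$ with $z\leq r/q$. Then $v\leq r/q$, every $y\in Y$ has $y\cdot b^S\geq v$, and some $y\in Y$ has $y\cdot b^{N\setminus S}\leq r-v$. Therefore
\[
r\bar y\cdot b^S\geq r\Big(v+\frac{1-r}{q}\Big)\geq v.
\]
So in this case Theorem \ref{th:prices} holds with $w=r\bar y$.
\end{example}

\section{The auction game with a purchase limit}

Corollary \ref{cor:small} suggests forbidding large purchases. The limit, however, also applies to the firms that are left behind. To compete for the whole cap they must split into several coalitions, and they lose something in doing so because firms are indivisible. We show that this loss can be absorbed when $\alpha<1/q$, so that the core constraints hold exactly.

\subsection{Limits below $1/q$}

We say that the firms are $\varepsilon$-small if $b^i\leq\varepsilon b$ for all $i$. Put
\[
m=\lceil 1/\alpha\rceil,\qquad \eta=qm^2\varepsilon,\qquad K=\max\{y\cdot b:(y,\mu)\in D\}.
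\]
The first lemma is a standard rounding argument of the Shapley--Folkman type.

\begin{lemma}\label{le:split}
If the firms are $\varepsilon$-small, every $T\subseteq N$ is a disjoint union of possibly empty sets $T_1,\dots,T_m$ with $|mb^{T_j}-b^T|\leq\eta b$ for all $j$.
\end{lemma}

\begin{proof}
Consider the polytope of all $t_{ij}\geq 0$ with $\sum_jt_{ij}=1$ for $i\in T$ and $\sum_it_{ij}b^i=b^T/m$ for $j\leq m$. It contains $t_{ij}=1/m$. A vertex has at most $|T|+qm$ positive entries, so at most $qm$ firms have more than one. Assign each firm $i$ to some $j$ with $t_{ij}>0$. Then $|b^{T_j}-b^T/m|\leq qm\varepsilon b$.
\end{proof}

\begin{lemma}\label{le:reaction}
Let the firms be $\varepsilon$-small. For every coalition $S\subseteq N$ there are a partition $P\ni S$, an amount $z\in[0,\alpha r]$ and a pair $(y,\mu)\in D$ such that $v=V^{\alpha}(S|P)$ satisfies
\[
v\leq F(b^S,z)-\mu z\qquad\text{and}\qquad y\cdot b^S-v\geq\gamma(y,\mu)-3K\eta.
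\]
\end{lemma}

\begin{proof}
Split $T=N\setminus S$ as in Lemma \ref{le:split}. Let $Q$ be the family of nonempty parts, $P=Q\cup\{S\}$ and $z=z_S(P)$. For each $j$ take $(y^j,\mu_j)\in D$ optimal at $(b^{T_j},r/m)$. Let $(y,\mu)$ be one of these pairs with the smallest $\mu_j$.

We first show that the premium of $S$ is at least $\mu z$. If some part is empty, then $\mu=0$ and this is clear. Otherwise, take amounts $z_j$ that attain $W(Q,r-z)$. Since $\sum_j(r/m-z_j)_+\geq z$, we can distribute $z$ more units among the parts with $z_j<r/m$ without taking any of them above $r/m\leq\alpha r$. The concave function $t\mapsto F(b^{T_j},t)-\mu_jt$ has a maximum at $r/m$, so it is nondecreasing on $[0,r/m]$. Each added unit therefore earns at least $\mu$. Thus $W(Q,r)\geq W(Q,r-z)+\mu z$, which proves the first inequality.

For every pair in $D$, the values of the corresponding linear function at $(mb^{T_j},r)$ and at $(b^T,r)$ differ by at most $K\eta$. By (\ref{eq:dual}), $|mF(b^{T_j},r/m)-F(b^T,r)|\leq K\eta$. It follows that
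\[
W(Q,r)\geq F(b^T,r)-K\eta\qquad\text{and}\qquad y\cdot b^T+\mu r\leq F(b^T,r)+2K\eta.
\]
Since $W(P,r)\leq\Pi$, we obtain
\[
v\leq\Pi-y\cdot b^T-\mu r+3K\eta=y\cdot b^S-\gamma(y,\mu)+3K\eta,
\]
which is the second inequality.
\end{proof}

We can now prove the main result on purchase limits.

\begin{theorem}\label{th:limit}
Fix $A,p,c,r$, the total endowment $b$ and a limit $\alpha<1/q$. There is $\varepsilon_0>0$ such that the following holds for every $LPP$ situation with these data whose firms are $\varepsilon$-small, where $\varepsilon\leq\varepsilon_0$.
\begin{enumerate}
\item $C(\widehat V^{\alpha})$ contains an allocation of the form $x_i=w\cdot b^i$ with $x(N)=\Pi$.
\item If $d_N>r$ and $\alpha=1/m$, then $C(V^{\alpha})\neq\varnothing$. It contains a vector $x$ with $x(N)\geq(1-qm^2\varepsilon)\Pi$ that is feasible under a partition into $m$ coalitions, none of which pays a premium. We can take $x(N)=\Pi$ if only one pair of $D$ is optimal at $(b,r)$, or if $N$ can be divided into $m$ groups with equal total endowments.
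\end{enumerate}
\end{theorem}

\begin{proof}
If $d_N\leq r$, a pair optimal at $(b,r+1)$ has the form $(y,0)$ with $y\cdot b=\Pi$. Then $F(b^S,z)\leq y\cdot b^S$ for all $S$ and $z$, and $w=y$ proves the first statement. This is the allocation used by Guti\'{e}rrez et al.\ (2016).

Let $d_N>r$. Fix $\tau$ with $1<\tau<1/(q\alpha)$ and put $\ell=\tau\alpha r$. Since $q\ell<r<d_N$, we have $F(b,q\ell)<\Pi$. No pair in $D$ has $\gamma(y,\mu)=\mu=0$, because this would give $F(b,d_N)\leq\Pi$. Hence there is $\delta>0$ such that
\[
\delta\leq\Pi-F(b,q\ell)\quad\text{and}\quad 2\delta\leq(\tau-1)\gamma(y,\mu)+\mu r/q\ \text{ for all }(y,\mu)\in D.
\]
Let $M=\Pi-\delta$, which is positive, and let $w^0$ be given by Lemma \ref{le:helly}. Choose $\varepsilon_0$ so small that, for $\varepsilon\leq\varepsilon_0$,
\[
3\tau K\eta\leq\delta,\qquad(1+\eta)M\leq(1-\eta)\Pi,
\]
and $2K\eta$ is below every positive value of $\gamma$ on $D$. These choices depend only on the fixed data.

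Given $S$, take $v$, $z$ and $(y,\mu)$ from Lemma \ref{le:reaction}, and write $\gamma=\gamma(y,\mu)$. We magnify the deviation by $\tau$. By homogeneity, $(\tau b^S,\tau v)$ satisfies (\ref{eq:c1}) with the amount $\tau z\leq\ell$. It also satisfies (\ref{eq:c2}), since
\begin{align*}
\tau v+y\cdot(b-\tau b^S)+(q-1)\mu\ell&\leq y\cdot b-\tau\gamma+3\tau K\eta+\mu r-\mu r/q\\
&=\Pi-(\tau-1)\gamma-\mu r/q+3\tau K\eta\ \leq\ M.
\end{align*}
Therefore $w^0\cdot b^S\geq v$, and so
\begin{equation}
w^0\cdot b^S\geq\min_{P\ni S}V^{\alpha}(S|P)\qquad\text{for all }S. \label{eq:cover}
\end{equation}
By (\ref{eq:core}), $w=(\Pi/M)w^0$ proves the first statement.

Now let $\alpha=1/m$, and split $N$ into $P=\{T_1,\dots,T_m\}$ as in Lemma \ref{le:split}. The parts are nonempty because $\eta<1$. Their limits add up to $r$, so no premium is paid, and
\[
V^{\alpha}(T_j|P)=F(b^{T_j},r/m)\geq\frac{(1-\eta)\Pi}{m}\geq\frac{(1+\eta)M}{m}\geq w^0\cdot b^{T_j}.
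\]
Give each firm $w^0\cdot b^i$ plus an equal share of what remains in its part. The resulting $x$ is feasible under $P$, lies in $C(V^{\alpha})$ by (\ref{eq:cover}), and has $x(N)\geq(1-\eta)\Pi$.

If only one pair is optimal at $(b,r)$, the last condition on $\varepsilon_0$ makes it optimal at every $(b^{T_j},r/m)$. The worths of the parts then add up to $\Pi$. If there are $m$ groups with equal total endowments, we use them as the parts, and each has worth $\Pi/m$.
\end{proof}

The optimal pair is unique for all $(b,r)$ outside finitely many hyperplanes. So, for generic data with a binding cap and small firms, the limit $r/(q+1)$ applied to every buyer supports full efficiency. Some assumption on the size of the firms is needed, however low the limit is.

\begin{example}\rm
Let $0<\alpha<1$, $r=1/\alpha$ and $q=4$. For each pair of the resources $1,2,3$ there is a product using one unit of both. A fourth product uses one unit of resource $4$, and $a_j=e_j=1$ for all $j$. Firm $i\leq 3$ owns one unit of resource $i$. The other firms share $r-1$ units of resource $4$, none having more than one.

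In every partition the amounts $\min\{d_S,1\}$ add up to at most $r$, so no premium is ever paid. Any two of the first three firms can secure $1$, and every other firm can secure $b^i_4$. A core element would need $x(N)\geq\frac32+r-1>r=\Pi$. Hence $C(V^{\alpha})=C(\widehat V^{\alpha})=\varnothing$.
\end{example}

\subsection{Limits above $1/q$}

The next result shows that a different selling procedure cannot improve on $1/q$. The situations in its proof satisfy all the assumptions of Guti\'{e}rrez et al.\ (2016).

\begin{theorem}\label{th:sharp}
Let $q\geq 2$ and $1/q<\alpha\leq 1$. There are $LPP$ situations with one product, with fixed $A,p,c,r,b$, and with arbitrarily small firms, that have the following property. For every $x$ with $x(N)\leq\Pi$ there is $S\neq N$ such that
\[
d_S\leq\alpha r,\qquad d(P)\leq r\ \text{ for all }P\ni S,\qquad x(S)<F(b^S,d_S).
\]
In these situations the core is empty under every mechanism that
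\begin{enumerate}
\item sells at most $r$ units and charges each coalition at least $c$ per unit, and
\item if $d(P)\leq r$, sells its demand at price $c$ to each $S\in P$ with $d_S\leq\alpha r$.
\end{enumerate}
In particular $C(V^{\alpha})=C(\widehat V^{\alpha})=\varnothing$, and $r/q$ cannot be replaced by $\alpha r$ in Theorem \ref{th:prices} or Corollary \ref{cor:small}.
\end{theorem}

\begin{proof}
The product uses one unit of every resource and has margin $1$. There are $2h$ firms of each of $q$ types. A firm of type $t$ owns two units of resource $t$ and one unit of every other private resource. If $S$ contains $n_t$ firms of type $t$, then
\[
F(b^S,d_S)=d_S=|S|+\min_tn_t.
\]
Thus $d$ is superadditive and $d_N=(2q+2)h$. Let $r=(2q+1)h$, so that $\Pi=r$.

For an integer $k$ with $h/q<k\leq h$, let $\mathcal{S}$ be the family of coalitions with $k+h$ firms of one type and $k$ firms of each other type. Every $S\in\mathcal{S}$ satisfies
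\[
d_S=(q+1)k+h=\frac rq+(q+1)\Big(k-\frac hq\Big),\qquad d_S+d_{N\setminus S}=r.
\]
By superadditivity, $d(P)\leq r$ for all $P\ni S$. Each firm belongs to the same number of members of $\mathcal{S}$. The average of $x(S)$ over $\mathcal{S}$ is therefore
\[
\frac{qk+h}{2qh}\,x(N)\leq\frac{(2q+1)(qk+h)}{2q}=d_S-\frac12\Big(k-\frac hq\Big).
\]
Hence $x(S)<d_S$ for some $S\in\mathcal{S}$. With $k=\lfloor h/q\rfloor+1$ and $h$ large, we have $d_S\leq\alpha r$. Dividing all endowments and the cap by $h$ makes $b$ and $r$ independent of $h$, and the firms are $(1/h)$-small.

Under a mechanism as in the statement, every feasible $x$ has $x(N)\leq\Pi$, and the coalition just found has $v^{-}(S)=F(b^S,d_S)>x(S)$. So the core is empty. The auctions have both required properties. Finally, $S$ wins $d_S=R^{pes}(S)$ against $N\setminus S$, and $U(S,d_S)=v^{pes}(S)=F(b^S,d_S)$.
\end{proof}

\subsection{Computing stable prices}

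Owen's prices are found by solving one linear program, whereas the conditions in Lemma \ref{le:helly} range over all dual vertices. For a slightly lower limit we can obtain stable prices as Owen's prices for modified margins.

\begin{theorem}\label{th:algorithm}
Given rational $A,p,c,r,b$ and a rational $\alpha<1/(q+1)$, one can compute in polynomial time a vector $w\geq 0$ with $w\cdot b=\Pi$ such that, in every $LPP$ situation with these data, $w\cdot b^S\geq U(S,z)$ for all $S$ and $0\leq z\leq\alpha r$. Moreover, there is $\varepsilon_1>0$, depending only on the given data, such that $(w\cdot b^i)_{i\in N}\in C(\widehat V^{\alpha})$ if the firms are $\varepsilon_1$-small.
\end{theorem}

\begin{proof}
Let $\beta$ be the midpoint of $\alpha$ and $1/(q+1)$. We shall compute $w\geq 0$ with $w\cdot b\leq\Pi$ such that $w\cdot s\geq v$ whenever
\begin{equation}
v\leq F(s,z)-\mu z\quad\text{and}\quad y\cdot s-v\geq\gamma(y,\mu) \label{eq:obj}
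\end{equation}
for some $z\in[0,\beta r]$ and $(y,\mu)\in D$. We then increase $w$ until $w\cdot b=\Pi$.

This is enough. The first claim follows from (\ref{eq:c1}) and (\ref{eq:merged}), as in Theorem \ref{th:prices}. For the second, let $\tau=\beta/\alpha$ and take $\varepsilon_1$ so small that $3\tau K\eta\leq(\tau-1)\gamma$ for every positive value $\gamma$ of the gap on $D$. In Lemma \ref{le:reaction} we also have $y\cdot b^S-v\geq 0$, by (\ref{eq:dual}). Hence $(\tau b^S,\tau v)$ satisfies (\ref{eq:obj}), and $w\cdot b^S\geq v$.

If $d_N\leq r$, Owen's prices have the required property. Assume that $d_N>r$.

\medskip
\emph{Step 1: the modified margins.} Add $q$ disposal activities, with $A_j$ a unit vector and $a_j=e_j=0$. Let $X=\{\xi\geq 0:\sum_j\xi_jA_j=b\}$, a polytope that contains a strictly positive point. For $\kappa\geq 0$ put
\[
\psi_\kappa(\xi)=e\cdot\xi-\kappa(a\cdot\xi-r)-\Pi,\qquad\Gamma(\kappa)=\max_X\psi_\kappa.
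\]
By duality, $\Gamma(\kappa)$ is the least gap of a dual feasible pair $(y,\kappa)$. So $\Gamma$ is convex and nonnegative, $\Gamma(0)>0$, and $\Gamma(\pi)=0$ for some $\pi>0$. A linear program gives the least $\bar\kappa$ with $\Gamma(\bar\kappa)\leq\bar\kappa r/(q+1)$. We have $0<\bar\kappa<\pi$ and, by convexity,
\[
\Gamma(\kappa)\geq\Gamma(\bar\kappa)=\bar\kappa r/(q+1)>0\qquad\text{for }0\leq\kappa\leq\bar\kappa.
\]
For such $\kappa$ let $X_\kappa=\{\xi\in X:\psi_\kappa(\xi)\geq 0\}$ and $u_j(\kappa)=\max\{\xi_j:\xi\in X_\kappa\}$. These numbers are positive because $\Gamma(\kappa)>0$. Define
\[
\Phi_\kappa(\xi)=\sum_j\Big(e_j-\kappa a_j+\frac{\beta\kappa r}{u_j(\kappa)}\Big)\xi_j,\qquad H(\kappa)=\max_X\Phi_\kappa.
\]
An optimal dual solution $w$ of this last program satisfies $w\cdot b=H(\kappa)$ and
\begin{equation}
w\cdot A_j\geq e_j-\kappa a_j+\beta\kappa r/u_j(\kappa)\qquad\text{for all }j. \label{eq:mod}
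\end{equation}
The disposal activities give $w\geq 0$.

\medskip
\emph{Step 2: this $w$ satisfies $w\cdot s\geq v$ under (\ref{eq:obj}).} We may assume that $v>0$. Scale down an optimal plan for $F(s,z)$ and dispose of the unused inputs. This gives $\xi\geq 0$ with
\[
\sum_j\xi_jA_j=s,\qquad a\cdot\xi\leq\beta r,\qquad(e-\mu a)\cdot\xi=v.
\]
If $\mu\geq\kappa$, then (\ref{eq:mod}) gives $w\cdot s\geq(e-\kappa a)\cdot\xi\geq v$.

Let $\mu<\kappa$, so that $\gamma=\gamma(y,\mu)\geq\Gamma(\mu)>0$. Put $\sigma_j=y\cdot A_j+\mu a_j-e_j\geq 0$. For $\xi'\in X_\kappa$, the affine function $t\mapsto\psi_t(\xi')$ is nonnegative at $\kappa$ and nonpositive at $\pi>\kappa$, so it is nonnegative at $\mu$. Hence $\sigma\cdot\xi'=\gamma-\psi_\mu(\xi')\leq\gamma$, and therefore $\sigma_ju_j(\kappa)\leq\gamma$ for all $j$. On the other hand, $\sigma\cdot\xi=y\cdot s-v\geq\gamma$. Thus $\sum_j\xi_j/u_j(\kappa)\geq 1$, and (\ref{eq:mod}) gives
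\[
w\cdot s\geq e\cdot\xi-\kappa a\cdot\xi+\beta\kappa r\geq e\cdot\xi\geq v.
\]

\medskip
\emph{Step 3: finding $\kappa$ with $H(\kappa)\leq\Pi$.} We can write
\begin{equation}
\Phi_\kappa(\xi)=\Pi+\psi_\kappa(\xi)-\kappa r\Big(1-\beta\sum_j\frac{\xi_j}{u_j(\kappa)}\Big). \label{eq:phi}
\end{equation}
A vertex of $X$ has at most $q$ positive coordinates, and a vertex of $X_\kappa$ has at most $q+1$. So the sum in (\ref{eq:phi}) is at most $q+1$ throughout $X_\kappa$, and at most $q$ at those vertices of $X$ that lie in $X_\kappa$.

Let $\xi^\kappa$ be a vertex of $X$ maximizing $\Phi_\kappa$. Clearly $\xi^0\in X_0$. If $\xi^{\bar\kappa}\in X_{\bar\kappa}$, then
\[
H(\bar\kappa)\leq\Pi+\frac{\bar\kappa r}{q+1}-\bar\kappa r(1-\beta q)\leq\Pi,
\]
and we are done. Otherwise, for any $\Delta>0$, bisection gives $\kappa_0<\kappa_1\leq\kappa_0+\Delta$ with $\xi^{\kappa_0}\in X_{\kappa_0}$ and $\xi^{\kappa_1}\notin X_{\kappa_1}$.

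Let $E=\max_X|a\cdot\xi-r|$. For $\kappa,\kappa'\in[0,\bar\kappa]$, mix a point of $X_\kappa$ and a maximizer of $\psi_{\kappa'}$ in the ratio $1:E|\kappa-\kappa'|/\Gamma(\bar\kappa)$. The mixture lies in $X_{\kappa'}$, so
\[
u_j(\kappa)\leq\big(1+E|\kappa-\kappa'|/\Gamma(\bar\kappa)\big)\,u_j(\kappa').
\]
It follows that $1/u_j$ is bounded on $[0,\bar\kappa]$ by $C_j=(1+E\bar\kappa/\Gamma(\bar\kappa))/u_j(0)$ and has Lipschitz constant $C_jE/\Gamma(\bar\kappa)$. All these numbers come from linear programs of polynomial size. We can therefore compute $L>0$, of polynomial encoding length, such that $\psi_\kappa(\xi)$ and $\Phi_\kappa(\xi)$ are $L$-Lipschitz in $\kappa$ for every $\xi\in X$.

Then $\psi_{\kappa_0}(\xi^{\kappa_1})\leq L\Delta$ and $\Phi_{\kappa_0}(\xi^{\kappa_1})\geq H(\kappa_0)-2L\Delta$. Consequently, some $\xi$ on the segment from $\xi^{\kappa_0}$ to $\xi^{\kappa_1}$ has $0\leq\psi_{\kappa_0}(\xi)\leq L\Delta$ and $\Phi_{\kappa_0}(\xi)\geq H(\kappa_0)-2L\Delta$. Put $\rho=r(1-\beta(q+1))>0$. From (\ref{eq:phi}) and $H(0)=\Pi+\Gamma(0)$ we obtain
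\[
\Gamma(0)-L\kappa_0\leq H(\kappa_0)-\Pi\leq 3L\Delta-\rho\kappa_0.
\]
Choose $\Delta$ with $3L\Delta=\frac12\Gamma(0)\min\{1,\rho/L\}$. These inequalities give first $\kappa_0\geq\Gamma(0)/(2L)$ and then $H(\kappa_0)\leq\Pi$. The bisection takes polynomially many steps, each solving $g+q+1$ linear programs of polynomial size.
\end{proof}

\subsection{Several common-pool resources}

Suppose that there are several common-pool resources, with positive caps $r_l$, and that product $j$ uses $a_{lj}\geq 0$ units of the $l$-th. Let the manager auction shares of the whole bundle. A share $z$ entitles its holder to buy up to $zr_l$ of each resource at the posted price.

\begin{corollary}
If shares of the bundle are auctioned, Theorems \ref{th:prices} and \ref{th:limit} hold with $r=1$ and the same threshold $1/q$, whatever the number of common-pool resources.
\end{corollary}

\begin{proof}
By duality, the profit from $s$ and a share $z$ again has the form (\ref{eq:dual}). Here $\mu=\sum_l\mu_lr_l$, where the $\mu_l$ are the dual prices of the common-pool resources. The proofs of the two theorems use only (\ref{eq:dual}) with a finite set of nonnegative pairs, together with $F(0,z)=0$ and $F(b,z)>0$ for $z>0$.
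\end{proof}

Without bundling, the first statement of Corollary \ref{cor:small} can fail for every positive fraction.

\begin{example}\rm
There are two private resources, each held in single units by $2k$ firms, so that $|N|=4k$. There are two common-pool resources, each with cap $k$. Product $j\in\{1,2\}$ uses one unit of private resource $j$ and one of common-pool resource $j$. Product $3$ uses one unit of each private resource. All margins are $1$. The plan $(k,k,k)$ is optimal and $\Pi=3k$.

Let one firm leave, and let the Vickrey auction assign the two common-pool resources in any proportions. The other firms can earn $3k-1$, and they still can after giving up the single unit that the deviator needs. So the deviator pays no premium and earns $1$, while buying only $1/k$ of one cap. Satisfying all single firms would require $4k>\Pi$.
\end{example}

\section{Concluding remarks}

Under a Vickrey auction, a binding cap can destabilize cooperation only through coalitions that buy more than $1/q$ of it. A purchase limit below that fraction, waived for the grand coalition, therefore restores the core of an industry of small firms, without subsidies or loss of output. The admissible limit depends only on the number of private inputs, although how small the firms must be depends on the technology, the total endowment, the cap and the limit.

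Theorem \ref{th:limit} concerns the pessimistic core, and its proof has the outsiders regroup into $\lceil 1/\alpha\rceil$ similar consortia. We claim nothing about the optimistic core. A deviating group is also treated as one buyer, so in practice the limit must apply jointly to associated bidders. Two questions remain open: whether Theorem \ref{th:limit} holds at $\alpha=1/q$ exactly, and whether polynomial time suffices for limits between $1/(q+1)$ and $1/q$.

\end{document}
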